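\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\|#1\|_{*}}
\newcommand{\step}[1]{\medskip\noindent\textsc{Step #1.}}
\newcommand{\Gain}{\operatorname{Gain}}

\title{\textbf{Two Priors Suffice for Robust Bilateral Trading}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer and a seller have private, possibly correlated, values on $[0,1]$, with positive marginal densities known to the designer. Malik (2022) shows that a posted price maximises the worst-case gains from trade among budget-balanced direct mechanisms that are Bayesian incentive compatible and interim individually rational under \emph{every} prior with these marginals. We show that \emph{two} priors are enough. Consider priors with a continuous positive density relative to the product of the marginals. Arbitrarily close to any such prior there is a pair for which the constraints force the mechanism to be, almost everywhere, a random posted price. No bound on transfers is needed. The result is sharp in two ways. One prior never suffices. The two densities can have any concave modulus of continuity weaker than Lipschitz, while no finite set of Lipschitz densities suffices. For mechanisms with bounded transfers, a generic pair of priors suffices. As a consequence, the optimality of a deterministic price and the equality of max-min and min-max gains hold whenever such a prior is contaminated, with any positive weight, by arbitrary correlation.
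\end{abstract}

\section{Introduction}

We study the sale of one object when the buyer's value and the seller's cost are private information. The traders know the joint distribution of these two numbers. The designer knows the marginal distributions but is unsure about the correlation. She chooses a budget-balanced direct mechanism, and wants it to be Bayesian incentive compatible (BIC) and interim individually rational (IIR) under each prior that she considers possible.

\citet{malik} treats a designer who considers every correlation structure possible, as in \citet{carroll} and \citet{heli}. In that model Bayesian mechanisms guarantee no more than dominant strategy mechanisms, and a deterministic posted price is optimal. The argument uses the full force of the designer's ignorance: it alters the prior at a single type so that this type's belief is concentrated on a chosen interval. A designer with data may instead have narrowed the prior down to a few candidates that are almost indistinguishable. Can she escape posted prices?

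We show that uncertainty between two nearly identical priors can already confine her to them. We assume that both marginals have positive densities on $[0,1]$, and we use priors with a continuous positive density relative to the product of the marginals. Theorem~\ref{th:two} finds, arbitrarily close to any such prior, two priors with the following property: every budget-balanced mechanism that is BIC and IIR under both is almost everywhere a random posted price. This weakens the hypothesis of Malik's equivalence theorem from all priors to two. It also strengthens the conclusion from equality of optimal values to a description of every feasible mechanism. Transfers may be unbounded, so side bets in the style of \citet{cm} are allowed.

Theorem~\ref{th:sharp} shows that neither the number of priors nor their regularity can be improved. A single prior never has this property. Our two densities can be H\"older continuous of every order below one, but no finite set of Lipschitz densities has the property. Pairs that have it are nevertheless not rare: if transfers are bounded, they are generic in the sense of Baire (Theorem~\ref{th:generic}).

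We then solve the designer's problem. Suppose that she puts weight $1-\lambda$ on a continuous benchmark prior and weight $\lambda$ on an unknown correlation structure. For every $\lambda\in(0,1]$ a deterministic price is optimal, and the max-min and min-max gains coincide (Theorem~\ref{th:opt}). Malik's problem is the case $\lambda=1$. For uniform marginals and an independent benchmark, the value tends to $1/8$ as $\lambda\downarrow0$, although the second best of \citet{ms} at $\lambda=0$ is $9/64$.

It has long been known that incentive compatibility for all beliefs leads to dominant strategies \citep{ledyard,bm}. The closest work on small amounts of uncertainty is by \citet{lrs1,lrs2}. They derive ex post restrictions on a mechanism when the belief sets of different types have a full-dimensional overlap. The idea that local robustness can force an ex post envelope formula is theirs; \citet{jmm} also study neighbourhoods of beliefs. In our setting each type has only two beliefs over a continuum of states, so no full-dimensional overlap is available. Its role is played by the way beliefs vary across nearby types. We arrange this variation for both traders at once, within common priors with prescribed marginals, using a Faber--Schauder series of the kind that defines Takagi's function.

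\citet{hr} show that dominant strategies, ex post individual rationality and budget balance essentially characterise random posted prices; see also \citet{cp}. The last step of our proof follows their idea of combining the two envelope formulas with budget balance. We prove the version that we need, which assumes neither ex post monotonicity nor ex post individual rationality. The equivalence results of \citet{mv} and \citet{ggkms} concern a known independent prior and do not preserve ex post budget balance. \citet{bachrach} obtain an equivalence of worst-case revenues in auctions.

Section~\ref{s:model} sets up the model. Section~\ref{s:results} states the equivalence results and Section~\ref{s:proofs} proves the first two. Section~\ref{s:opt} finds the optimal robust mechanism. The remaining proofs are in the Appendix.

\section{Model}\label{s:model}

The buyer's value $v$ and the seller's cost $c$ lie in $[0,1]$. Their marginal distributions $F$ and $G$ have densities that are positive almost everywhere. Thus $F\otimes G$ has the same null sets as Lebesgue measure, and ``a.e.'' refers to either.

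Let $\cH$ be the set of joint distributions with marginals $F$ and $G$. Let $\cH^c\subset\cH$ consist of those with a continuous, strictly positive density $h$ on $[0,1]^2$ relative to $F\otimes G$. We identify such a prior with $h$ and give $\cH^c$ the supremum distance. The marginal conditions are
\[
\int h(v,y)\,dG(y)=\int h(x,c)\,dF(x)=1\qquad\text{for all }v,c.
\]
Under $h$, buyer $v$ has the belief $h(v,c)\,dG(c)$ and seller $c$ has the belief $h(v,c)\,dF(v)$. Continuity determines these beliefs for every type.

We consider direct mechanisms that are \textbf{budget-balanced}: the seller receives what the buyer pays. A \textbf{mechanism} is therefore a pair $(q,t)$, where $q(v,c)\in[0,1]$ is the probability of trade and $t(v,c)\in\mathbb R$ is the payment. Both functions and all their sections are Lebesgue measurable. So that interim payoffs are finite, $t(v,\cdot)\in L^1(G)$ for each $v$ and $t(\cdot,c)\in L^1(F)$ for each $c$.

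\subsection{Incentive compatibility and participation}

\begin{defn}
A mechanism is \textbf{BIC} under $h\in\cH^c$ if, for all $v,v',c,c'$,
\begin{align*}
\int[vq(v,y)-t(v,y)]\,h(v,y)\,dG(y)&\ge\int[vq(v',y)-t(v',y)]\,h(v,y)\,dG(y),\\
\int[t(x,c)-cq(x,c)]\,h(x,c)\,dF(x)&\ge\int[t(x,c')-cq(x,c')]\,h(x,c)\,dF(x).
\end{align*}
It is \textbf{IIR} under $h$ if both left-hand sides are always nonnegative. It is \textbf{ex post individually rational (EIR)} if $cq(v,c)\le t(v,c)\le vq(v,c)$ for all $(v,c)$.
\end{defn}

\subsection{Classes of mechanisms}

For $\cS\subset\cH^c$, let $\cM(\cS)$ be the class of mechanisms that are BIC and IIR under every $h\in\cS$. The class $\cM_B$ of \citet{malik} imposes these constraints under all priors in $\cH$, so $\cM_B\subset\cM(\cS)$ for every $\cS$.

A \textbf{posted price mechanism} draws a price $p$ from a probability measure $\mu$ on $[0,1]$ and trades at $p$ if $c<p<v$:
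\[
q^\mu(v,c)=\int\mathbf 1\{c<p<v\}\,d\mu(p),\qquad t^\mu(v,c)=\int p\,\mathbf 1\{c<p<v\}\,d\mu(p).
\]
It is \textbf{deterministic} if $\mu$ is a point mass. The price $0$ means no trade. These mechanisms are EIR and make truth-telling a dominant strategy, so they belong to every $\cM(\cS)$.

\begin{defn}
A set $\cS\subset\cH^c$ is \textbf{decisive} if every mechanism in $\cM(\cS)$ is a.e.\ equal to a posted price mechanism.
\end{defn}

\section{Equivalence results}\label{s:results}

Call $\omega:[0,1]\to[0,\infty)$ a \emph{non-Lipschitz modulus} if it is continuous, concave and increasing, $\omega(0)=0$, and $\omega(r)/r\to\infty$ as $r\downarrow0$. An example is $\omega(r)=r\log(e/r)$, which implies H\"older continuity of every order below one.

\begin{theorem}\label{th:two}
Let $h\in\cH^c$, let $\epsilon>0$, and let $\omega$ be a non-Lipschitz modulus. There is a decisive pair $\{h^+,h^-\}\subset\cH^c$ with $\|h^\pm-h\|_\infty<\epsilon$ such that, for some constant $C$,
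\[
|h^\pm(v,c)-h^\pm(v',c')|\le C\big(\omega(|v-v'|)+\omega(|c-c'|)\big)\qquad\text{for all }v,v',c,c'.
\]
\end{theorem}

In particular, every subset of $\cH^c$ with nonempty interior is decisive. The second result shows that Theorem~\ref{th:two} is sharp.

\begin{theorem}\label{th:sharp}
(a) No single prior in $\cH^c$ is decisive. (b) No finite set of Lipschitz densities in $\cH^c$ is decisive. In both cases there is an EIR mechanism that witnesses the failure.
\end{theorem}

The third result says that, for bounded transfers, no special construction is needed.

\begin{theorem}\label{th:generic}
There is a dense $G_\delta$ set of pairs $(h^1,h^2)\in\cH^c\times\cH^c$ such that every mechanism in $\cM(\{h^1,h^2\})$ with bounded $t$ is a.e.\ equal to a posted price mechanism.
\end{theorem}

The bound may depend on the mechanism, and every EIR mechanism has bounded transfers. For bounded transfers, it is also enough in Theorems~\ref{th:two} and~\ref{th:generic} that the constraints hold for almost every type and report (Lemma~\ref{l:ae} in the Appendix).

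\section{Proofs of equivalence results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:two}}

We construct $h^\pm=h^0\pm k$, where $h^0$ is a piecewise bilinear approximation of $h$ and $k$ is small but oscillates at many scales. BIC under both priors then yields an ex post envelope formula for each trader. These two formulas and IIR leave only posted prices.

For functions of $c$, write $\ip{\phi}{z}=\int\phi z\,dG$ and $\bar\phi=\phi-\int\phi\,dG$. For $\Phi$ on $[0,1]^2$, let
\[
(\Pi\Phi)(v,c)=\Phi(v,c)-\int\Phi(v,y)\,dG(y)-\int\Phi(x,c)\,dF(x)+\iint\Phi\,dF\,dG .
\]
Then $\Pi\Phi$ has zero marginals, $\|\Pi\Phi\|_\infty\le4\|\Phi\|_\infty$, and $\Pi h=h-1$.

\medskip\noindent\emph{The midpoint prior.}
Let $\psi_1,\dots,\psi_d$, where $d=2^{m_0}+1$, be the piecewise linear functions on the grid $2^{-m_0}\mathbb Z\cap[0,1]$ that equal one at one grid point and zero at the others. Let $\tilde h=\sum_{s,s'}\tilde h_{ss'}\psi_s(v)\psi_{s'}(c)$ interpolate $h$ on this grid, and put $h^0=1+\Pi\tilde h$. Fix $m_0$ so large that $h^0\in\cH^c$ and $\|h^0-h\|_\infty<\epsilon/2$.

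The function $h_v:=h^0(v,\cdot)$ is $1$ plus a linear combination of the $\bar\psi_s$, with coefficients that are Lipschitz in $v$. Define the seminorm $\sn z=\max_s|\ip{\bar\psi_s}{z}|$, which is at most $\|z\|_\infty$. There is a constant $L$ such that
\begin{equation}\label{e:L}
|\ip{h_v-h_w}{z}|\le L|v-w|\,\sn z\qquad\text{for all }v,w\in[0,1],\ z\in L^1(G).
\end{equation}

\noindent\emph{The perturbation.}
A dyadic interval of level $m$ is an interval $J=[i2^{-m},(i+1)2^{-m}]\subset[0,1]$. Write $J=[y^-,y^+]$ and let $y$ be its midpoint. The \emph{tent} $\Lambda_J$ is the continuous function that vanishes outside the interior of $J$, equals one at $y$, and is linear on each half of $J$. Put
\[
\delta_J\phi=\phi(y)-\tfrac12\big(\phi(y^-)+\phi(y^+)\big).
\]
Then $\delta_J\Lambda_J=1$ and $\delta_J\Lambda_{J'}=0$ for $J'\ne J$. Indeed, a tent of lower level is affine on $J$, and any other tent vanishes at $y^-,y,y^+$.

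Let $\tau_1,\tau_2,\dots$ list the tents of \emph{even} level, each infinitely often. We will choose \emph{odd} levels $m_0+2<m_1<m_2<\cdots$. Put
\[
N=2^{m_0+2}\ge d+2,\qquad \theta_j=j!\,2^{-m_j},\qquad r_j=N2^{-m_j}.
\]
A \emph{cell} of stage $j$ is a dyadic interval of length $r_j$. It consists of $N$ intervals $J$ of level $m_j$, which we number $0,\dots,N-1$ from left to right. Give interval number $s\in\{1,\dots,d\}$ the label $\phi_J=\psi_s$. Give all the others, including the first and the last, the label $\phi_J=\tau_j$. Define
\begin{equation}\label{e:k}
\Phi(v,c)=\sum_{j\ge1}\theta_j\sum_{J\text{ of level }m_j}\big[\Lambda_J(v)\phi_J(c)+\phi_J(v)\Lambda_J(c)\big],\qquad k=\Pi\Phi,
\end{equation}
and write $k_v=k(v,\cdot)$.

\begin{lemma}\label{l:priors}
The levels can be chosen so that $h^\pm=h^0\pm k$ belong to $\cH^c$, satisfy the two bounds in Theorem~\ref{th:two}, and, for every $J=[y^-,y^+]$ of level $m_j$,
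\begin{equation}\label{e:probe}
k_y-\tfrac12(k_{y^-}+k_{y^+})=\theta_j\bar\phi_J,\qquad \|k_{y^+}-k_{y^-}\|_\infty\le10\,\theta_j/j .
\end{equation}
The same holds with the roles of $(v,F)$ and $(c,G)$ exchanged.
\end{lemma}

\begin{proof}
Fix $\gamma>0$ with $8\gamma<\min\{\epsilon/2,\min h^0\}$. Let $\ell_j$ be a common Lipschitz constant of $\tau_j,\psi_1,\dots,\psi_d$. Since $r/\omega(r)\to0$, we can successively choose $m_j$ so large that
\[
\theta_j\ell_j\le2^{-j},\qquad \theta_j\le\gamma2^{-j}\min\{1,\omega(2^{-m_j})\}.
\]
In particular $\ell_j\le 2^{m_j}$. The function $\sum_J\Lambda_J(v)\phi_J(c)$ of stage $j$ takes values in $[0,1]$. It is $2^{m_j+1}$-Lipschitz in $v$ and $\ell_j$-Lipschitz in $c$. Hence the series converges uniformly and $\|k\|_\infty\le8\gamma$, so $h^\pm\in\cH^c$ and $\|h^\pm-h\|_\infty<\epsilon$.

Concavity and monotonicity give $\min\{1,2^mr\}\le\omega(r)/\omega(2^{-m})$. Moving one variable by $r$ therefore changes $\Phi$ by at most $\sum_j4\theta_j\omega(r)/\omega(2^{-m_j})\le4\gamma\omega(r)$. The operator $\Pi$ at most doubles such a bound. As $h^0$ is Lipschitz and $r\le\omega(r)/\omega(1)$, the continuity bound follows.

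Apply $\delta_J$ to \eqref{e:k} in the variable $v$. It annihilates every label, because $\psi_s$ is affine on $J$ and the tents $\tau_i$ have even level. It also annihilates every tent other than $\Lambda_J$. The result is $\theta_j\phi_J(c)$, which $\Pi$ turns into $\theta_j\bar\phi_J(c)$.

Finally, tents of level at least $m_j$ vanish at $y^-$ and $y^+$. Therefore
\[
|\Phi(y^+,c)-\Phi(y^-,c)|\le2^{-m_j}\Big(\sum_{i<j}2\cdot i!+\sum_{i\ge1}\theta_i\ell_i\Big)\le 5\,(j-1)!\,2^{-m_j}=5\theta_j/j,
\]
and $\Pi$ at most doubles this. The last assertion holds because $\Phi$ is symmetric.
\end{proof}

The next lemma is the heart of the proof. Misreporting within a cell can cost a type very little on average across the two priors. Since both priors must deter the misreport, its payoff consequences must be almost orthogonal to $k_v$. By \eqref{e:probe}, $k_v$ moves within the cell by much more than the length of the cell, and it does so in directions of our choosing.

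\begin{lemma}\label{l:env}
Let $(q,t)$ be BIC under $h^+$ and $h^-$. Then
\begin{align}
vq(v,c)-t(v,c)&=-t(0,c)+\int_0^vq(x,c)\,dx&&\text{for every $v$ and a.e.\ $c$,}\label{e:envb}\\
t(v,c)-cq(v,c)&=t(v,1)-q(v,1)+\int_c^1q(v,y)\,dy&&\text{for every $c$ and a.e.\ $v$.}\label{e:envs}
\end{align}
\end{lemma}

\begin{proof}
Write $q_w=q(w,\cdot)$, $t_w=t(w,\cdot)$ and $u_v(w)=vq_w-t_w\in L^1(G)$. Let
\[
D(v,w)=\ip{h_v}{u_v(v)-u_v(w)}.
\]
The buyer's constraints under the two priors say that
\begin{equation}\label{e:IC}
|\ip{k_v}{u_v(v)-u_v(w)}|\le D(v,w).
\end{equation}
In particular $D\ge0$. Direct calculation gives
\begin{equation}\label{e:sum}
D(v,w)+D(w,v)=\ip{h_v-h_w}{u_v(v)-u_v(w)}+(v-w)\ip{h_w}{q_v-q_w}.
\end{equation}
Put $\sigma_j=r_j/\theta_j=N/j!$. Fix a stage $j$ with $24L\sigma_j\le1$, and a cell $I=[a,b]$ of length $r=r_j$.

\step1 We first extract the information carried by one label. Let $J\subset I$ have level $m_j$, let $w,w'\in I$, and put $\zeta(v)=\ip{k_v}{u_v(w)-u_v(w')}$. By \eqref{e:IC}, $|\zeta(v)|\le D(v,w)+D(v,w')$. By \eqref{e:probe},
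\[
\delta_J\zeta=\theta_j\ip{\bar\phi_J}{u_y(w)-u_y(w')}-\frac{|J|}4\ip{k_{y^+}-k_{y^-}}{q_w-q_{w'}}.
\]
Since $|J|\le r/4$ and $|q_w-q_{w'}|\le1$, we obtain
\begin{equation}\label{e:label}
|\ip{\bar\phi_J}{u_y(w)-u_y(w')}|\le\frac2{\theta_j}\max_{v\in\{y^-,y,y^+\}}\big[D(v,w)+D(v,w')\big]+\frac rj .
\end{equation}

\step2 We show that
\[
\Omega:=\sup_{v,w,w'\in I}\sn{u_v(w)-u_v(w')}<\infty .
\]
By \eqref{e:L}, \eqref{e:sum} and $D\ge0$, we have $D(v,w)\le Lr(1+\sn{t_v}+\sn{t_w})+r$ for $v,w\in I$. Apply \eqref{e:label} with $w'=a$ to the intervals labelled $\psi_1,\dots,\psi_d$. Only finitely many types $v$ appear on the right. Hence
\[
\sn{t_w}\le2L\sigma_j\sn{t_w}+C_I\qquad(w\in I),
\]
with $C_I$ independent of $w$. As $\sn{t_w}$ is finite and $2L\sigma_j<1$, it is bounded on $I$. Thus $\Omega<\infty$.

\step3 We bound the right side of \eqref{e:label} by a quantity that can be summed over cells. Put
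\[
Q(v)=\ip{h_v}{q_v}\in[0,1],\qquad E=L(\Omega+r),\qquad\rho_I=Q(b)-Q(a)+3E.
\]
We have $\ip{h_w}{q_v-q_w}=Q(v)-Q(w)-\ip{h_v-h_w}{q_v}$. So for $w<v$ in $I$, \eqref{e:L} and \eqref{e:sum} give
\[
0\le D(v,w)+D(w,v)\le(v-w)\big(Q(v)-Q(w)+E\big).
\]
Thus $Q$ falls by at most $E$ over any subinterval of $I$. Applying this to $[a,w]$ and $[v,b]$ gives $Q(v)-Q(w)\le Q(b)-Q(a)+2E$. It follows that $\rho_I\ge0$ and $D\le r\rho_I$ on $I\times I$. Now \eqref{e:label} becomes
\begin{equation}\label{e:eta}
|\ip{\bar\phi_J}{u_y(w)-u_y(w')}|\le\eta_I:=4\sigma_j\rho_I+r/j .
\end{equation}
Replacing $y$ by another point of $I$ changes the left side by at most $r$. The labels $\psi_s$ therefore give $\Omega\le4\sigma_j\rho_I+2r$. Substituting this into the definition of $\rho_I$,
\[
\rho_I\le Q(b)-Q(a)+12L\sigma_j\rho_I+9Lr,\qquad\text{so}\qquad\rho_I\le2\big(Q(b)-Q(a)\big)+18Lr.
\]
The increments of $Q$ telescope, and hence
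\begin{equation}\label{e:total}
\sum_{I\text{ of stage }j}\eta_I\le4\sigma_j(2+18L)+\frac1j\longrightarrow0\qquad\text{as }j\to\infty .
\end{equation}

\step4 Let $R_w=u_w(w)-u_0(0)-\int_0^wq_x\,dx$ be the error in \eqref{e:envb}. We show that it does not depend on $c$. For all $v,w$,
\begin{equation}\label{e:R}
R_v-R_w=u_v(v)-u_v(w)-\int_w^v(q_x-q_w)\,dx .
\end{equation}
Fix a tent $\tau$ of even level and a large stage $j$ with $\tau_j=\tau$. For $w,w'$ in a cell $I=[a,b]$, the function $v\mapsto\ip{\bar\tau}{u_v(w)-u_v(w')}$ is affine. By \eqref{e:eta}, its absolute value is at most $\eta_I$ at the midpoints of the first and last intervals of $I$. These points are at least $r/2$ apart. So its slope $\ip{\bar\tau}{q_w-q_{w'}}$ is at most $4\eta_I/r$ in absolute value, and the function is at most $3\eta_I$ in absolute value on $I$.

By \eqref{e:R}, $|\ip{\bar\tau}{R_v-R_a}|\le7\eta_I$ for every $v\in I$. Since $R_0=0$, summing over cells and using \eqref{e:total} gives $\ip{\bar\tau}{R_v}=0$ for every $v\in[0,1]$.

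Put $\xi(v)=\ip1{R_v}$, and let $g$ be the density of $G$. We have shown that the Lebesgue integrable function $(R_v-\xi(v))g$ integrates to zero against every tent of even level. By the Lebesgue differentiation theorem it vanishes a.e. Thus $R_v=\xi(v)$ a.e.

\step5 It remains to show that $\xi=0$. From \eqref{e:R} and $D(v,w)\ge0$,
\[
\xi(v)-\xi(w)\ge-\int_w^v\ip{h_v}{q_x-q_w}\,dx\qquad\text{for all }v,w.
\]
The right side is at least $-|v-w|$, so $\xi$ is Lipschitz. If $w$ is a Lebesgue point of the $d+1$ functions $x\mapsto\ip1{q_x}$ and $x\mapsto\ip{\bar\psi_s}{q_x}$, the right side is $o(|v-w|)$ as $v\to w$ from either side. Hence $\xi'=0$ a.e., and $\xi\equiv\xi(0)=0$. This proves \eqref{e:envb}.

The seller's payoff is $(1-c)q-(q-t)$, which is that of a buyer with value $1-c$ who pays $q-t$. The reflection $c\mapsto1-c$ preserves dyadic intervals and cells. Each reflected cell still contains every label $\psi_s$ and has $\tau_j$ at both ends. The same proof therefore gives \eqref{e:envs}.
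\end{proof}

\begin{lemma}\label{l:price}
Let $(q,t)$ be a mechanism and let $\alpha,\beta$ be measurable functions such that, a.e.,
\[
vq-t=\alpha(c)+\int_0^vq(x,c)\,dx,\qquad t-cq=\beta(v)+\int_c^1q(v,y)\,dy .
\]
Suppose that $\int\alpha\,d\pi_b\ge0$ and $\int\beta\,d\pi_s\ge0$ for some probability measures $\pi_b,\pi_s$ on $[0,1]$ with a.e.\ positive densities. Then $(q,t)$ is a.e.\ equal to a posted price mechanism.
\end{lemma}

\begin{proof}
\textsc{Step 1.} We find the form of $q$. Adding the two formulas gives
\begin{equation}\label{e:T}
(Tq)(v,c):=(v-c)q(v,c)-\int_0^vq(x,c)\,dx-\int_c^1q(v,y)\,dy=\alpha(c)+\beta(v)\quad\text{a.e.}
\end{equation}
The left side is bounded, so $\alpha$ and $\beta$ are essentially bounded. Applying $\partial_v\partial_c$ in the sense of distributions gives $(v-c)\,\partial_v\partial_cq=0$.

On each rectangle $(0,p)\times(p,1)$, therefore, $q$ is a.e.\ a sum $A(v)+B(c)$. This decomposition is unique up to moving a constant between the terms, and each term has oscillation at most one. The rectangles with rational $p$ cover $\{0<v<c<1\}$ and any three of them overlap, so the decompositions can be matched. The same argument applies on $\{v>c\}$. Thus there are bounded functions $A,B,M,\tilde M$ on $(0,1)$ such that, a.e.,
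\[
q=q^0+q^1,\qquad q^0=A(v)+B(c),\qquad q^1=\big(M(v)-\tilde M(c)\big)\mathbf 1\{v>c\}.
\]
Substitution gives
\[
Tq^0=-\int_0^1\big[A(\min\{x,v\})+B(\max\{x,c\})\big]dx,\qquad Tq^1=-\mathbf 1\{v>c\}\int_c^v(M-\tilde M)\,dx .
\]
Both $Tq$ and $Tq^0$ are sums of a function of $v$ and a function of $c$, so $Tq^1$ is too. Such a sum that vanishes a.e.\ on $\{v<c\}$ has a.e.\ constant terms, and so vanishes a.e. Hence $M=\tilde M$ a.e.\ and $\alpha(c)+\beta(v)=Tq^0$ a.e.

\step2 We use participation to remove $q^0$. For a.e.\ $v<c$ we have $A(v)+B(c)=q(v,c)\ge0$. Averaging over $(x-\delta,x)\times(x,x+\delta)$ and letting $\delta\downarrow0$ gives $A(x)+B(x)\ge0$ for a.e.\ $x$. So, for a.e.\ $(v,c)$, the integrand in $Tq^0$ is nonnegative for a.e.\ $x$, and it equals $q(v,c)$ when $v<x<c$. Consequently
\[
\alpha(c)+\beta(v)\le-(c-v)_+\,q(v,c)\quad\text{a.e.}
\]
The left side has a nonnegative integral against $d\pi_s(v)\,d\pi_b(c)$. Hence $q=0$ a.e.\ on $\{v<c\}$. It follows that $q^0=0$ a.e.\ on the whole square, and that $\alpha(c)+\beta(v)=0$ a.e. Thus $\alpha$ and $\beta$ are a.e.\ constant. The two constants are nonnegative and sum to zero, so both vanish.

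\step3 We now have $q=(M(v)-M(c))\mathbf 1\{v>c\}\in[0,1]$ a.e. Comparing Lebesgue points shows that $M$ is a.e.\ equal to a nondecreasing function of total variation at most one. Let $\mu$ be its Stieltjes measure on $(0,1)$, with the remaining mass placed at $0$. Then $q=q^\mu$ a.e., and $t=vq-\int_0^vq(x,c)\,dx=t^\mu$ a.e.
\end{proof}

To complete the proof of Theorem~\ref{th:two}, take $(q,t)\in\cM(\{h^+,h^-\})$. By Lemma~\ref{l:env}, the formulas in Lemma~\ref{l:price} hold with $\alpha(c)=-t(0,c)$ and $\beta(v)=t(v,1)-q(v,1)$. These are the ex post payoffs of buyer $0$ and seller $1$. Their IIR constraints under $h^+$ supply $\pi_b$ and $\pi_s$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

We write $\Pr_h(\cdot\mid v)$ and $\Pr_h(\cdot\mid c)$ for beliefs under $h$.

\medskip\noindent(a) Let the buyer make a take-it-or-leave-it offer. Let $p(v)$ be the smallest maximiser of $(v-p)\Pr_h(c<p\mid v)$ over $p\in[0,1]$. The objective is continuous, so $p(\cdot)$ is well defined and measurable. The mechanism $q=\mathbf 1\{c<p(v)\}$, $t=p(v)q$ is EIR, and BIC under $h$.

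Since $0<p(v)<v$ for all $v>0$, we have $q=1$ on a subset of $(0,\delta)^2$ of positive measure for every $\delta>0$. If $q=q^\mu$ a.e., then $\mu((0,\delta))=1$ for every $\delta>0$. This is impossible.

\medskip\noindent(b) Let $\cS$ consist of $n$ Lipschitz densities. Put $m=4n+3$ and $p_i=i/m$. Let $\mu$ be uniform on $\{p_0,\dots,p_{m-1}\}$. For $i,l\in\{0,\dots,m-1\}$ let $V_i=(p_i,p_{i+1}]$ and $C_l=[p_l,p_{l+1})$, with $0$ added to $V_0$ and $1$ added to $C_{m-1}$. The mechanism $(q^\mu,t^\mu)$ is constant on each block $V_i\times C_l$, where $q^\mu=(i-l)_+/m$.

Keep the payment $t^\mu$ and set $q=q^\mu+\eta x_{il}$ on $V_i\times C_l$, where $\eta>0$ and $x_{il}=0$ unless $i\ge l+2$. For $h\in\cS$ and $1\le i,l\le m-1$ define
\[
\gamma^h_i(v)=\sum_{l'}(x_{il'}-x_{i-1,l'})\Pr\nolimits_h(C_{l'}\mid v),\qquad
\kappa^h_l(c)=\sum_{i'}(x_{i',l-1}-x_{i'l})\Pr\nolimits_h(V_{i'}\mid c).
\]
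Impose $\gamma_i^h(p_i)=\kappa_l^h(p_l)=0$. These are $2n(m-1)$ homogeneous linear equations in $(m-1)(m-2)/2>2n(m-1)$ unknowns. Fix a nonzero solution $x$.

The gain of buyer $v$ from reporting in $V_i$ instead of $V_{i-1}$ is
\[
\frac{v-p_i}{m}\Pr\nolimits_h(c<p_i\mid v)+\eta\,v\,\gamma_i^h(v).
\]
The probability is at least $G(p_1)\min h>0$. The function $\gamma_i^h$ is Lipschitz and vanishes at $p_i$. For small $\eta$, the gain therefore has the sign of $v-p_i$ for all $v$, $i$ and $h$, and so truthful reporting is optimal. Similarly, the gain of seller $c$ from reporting in $C_{l-1}$ instead of $C_l$ is
\[
\frac{p_l-c}{m}\Pr\nolimits_h(v>p_l\mid c)-\eta\,c\,\kappa_l^h(c),
\]
which has the sign of $p_l-c$ for small $\eta$. Hence $(q,t^\mu)$ is BIC under every $h\in\cS$.

On the blocks with $i\ge l+2$, we have $0<q^\mu<1$, and both traders receive at least $1/m^2$ under $(q^\mu,t^\mu)$. For small $\eta$, then, $q$ takes values in $[0,1]$ and $(q,t^\mu)$ is EIR.

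Finally, the a.e.\ class of the payment rule of a posted price mechanism determines the price distribution on $(0,1)$, and hence the allocation rule. Since $q\ne q^\mu$ on some block, $(q,t^\mu)$ is not a.e.\ equal to a posted price mechanism. \qed

\section{Optimal robust mechanism}\label{s:opt}

For $H\in\cH$ and a mechanism with Borel $q$, let $\Gain(q,H)=\int(v-c)q\,dH$. A designer who considers the priors in $\cP\subset\cH$ possible evaluates the mechanism by $\inf_{H\in\cP}\Gain(q,H)$. Let $W(p,H)$ be the gain from the deterministic price $p$. It is continuous in $p$ because the marginals have no atoms.

\subsection{Worst distributions}

\citet{malik} shows that perfect positive correlation is the worst case for every price. We need the following uniform version, which we derive from the Fr\'echet bound. Define
\[
W^*(p)=\int_0^1\big(G(\min\{x,p\})-F(\max\{x,p\})\big)_+\,dx .
\]
This is the gain from the price $p$ under the prior concentrated on $\{F(v)=G(c)\}$.

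\begin{lemma}\label{l:worst}
For all $p$ and all $H\in\cH$, $W(p,H)\ge W^*(p)$. For each $n\ge1$ there is $H_n\in\cH^c$ with $W(p,H_n)\le W^*(p)+3/n$ for all $p$.
\end{lemma}

\begin{proof}
When $c<v$, we have $v-c=\int_0^1\mathbf 1\{c<x<v\}\,dx$. Hence
\[
W(p,H)=\int_0^1\Pr\nolimits_H\big(v>\max\{x,p\},\ c<\min\{x,p\}\big)\,dx .
\]
The first claim follows from $\Pr_H(v>a,\,c<b)\ge(G(b)-F(a))_+$.

Let $\chi_0,\dots,\chi_n$ be the piecewise linear partition of unity on the grid $\{i/n\}$. Let $H_n$ have density
\[
\frac1n+\Big(1-\frac1n\Big)\sum_i\frac{\chi_i(F(v))\,\chi_i(G(c))}{\int_0^1\chi_i(x)\,dx}.
\]
Then $H_n\in\cH^c$, and $|F(v)-G(c)|\le2/n$ with probability at least $1-1/n$. Since $F(v)$ is uniformly distributed, $\Pr_{H_n}(v>a,\,c<b)\le(G(b)-F(a))_++3/n$.
\end{proof}

\subsection{Results on the optimal robust mechanism}

For $H_0\in\cH^c$ and $\lambda\in(0,1]$, let
\[
\cP_\lambda=\{(1-\lambda)H_0+\lambda H:\ H\in\cH\},\qquad W_\lambda(p)=(1-\lambda)W(p,H_0)+\lambda W^*(p).
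\]

\begin{theorem}\label{th:opt}
For every $H_0\in\cH^c$ and $\lambda\in(0,1]$, the set $\cP_\lambda$ contains a decisive pair $\cS$. Let $\cM\subset\cM(\cS)$ be any class of Borel mechanisms that contains the deterministic posted prices. Then
\[
\sup_{(q,t)\in\cM}\ \inf_{H\in\cP_\lambda}\Gain(q,H)=\inf_{H\in\cP_\lambda}\ \sup_{(q,t)\in\cM}\Gain(q,H)=\max_{p\in[0,1]}W_\lambda(p),
\]
and every deterministic price that maximises $W_\lambda$ is an optimal robust mechanism in $\cM$.
\end{theorem}

For $\lambda=1$ and the Borel mechanisms in $\cM_B$, this recovers the equivalence, optimality and min-max theorems of \citet{malik} for our marginals. It also shows that all but two of the priors can be dropped from the constraints without raising the value.

As an example, let $F$ and $G$ be uniform and let $H_0$ be independent. Then $W(p,H_0)=p(1-p)/2$ and $W^*=0$, so the value is $(1-\lambda)/8$. A designer who is certain of $H_0$ obtains $9/64$ \citep{cs,ms}. Moreover, by Theorem~\ref{th:two} there are two priors with densities between $1-\epsilon$ and $1+\epsilon$ such that no mechanism that is BIC and IIR under both gains more than $(1+\epsilon)/8$ under either.

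For other convex sets of continuous priors, the min-max theorem still holds if the price may be random.

\begin{theorem}\label{th:minmax}
Let $\cP\subset\cH^c$ be convex and contain a decisive pair $\cS$, as it does if it has nonempty interior. Then
\[
\sup_{(q,t)\in\cM(\cS)}\ \inf_{H\in\cP}\Gain(q,H)=\inf_{H\in\cP}\ \sup_{(q,t)\in\cM(\cS)}\Gain(q,H)=\inf_{H\in\cP}\max_pW(p,H),
\]
and a posted price mechanism attains the first supremum.
\end{theorem}

\section{Concluding remarks}

The case for posted prices does not require complete ignorance about correlation. Doubt between two arbitrarily close priors can have the same effect, provided that beliefs vary with types in a non-Lipschitz way.

Three features of the model matter. First, as in \citet{malik}, traders report only their values and must do so truthfully under each prior. Mechanisms that elicit the prior, or whose equilibrium changes with it, are outside the model; \citet{whitmeyer} shows that this restriction can be costly in general. Second, the budget is exactly balanced. If money can be burned, even dominant strategy mechanisms can do much better than posted prices \citep{bns}. Third, Lemma~\ref{l:price} uses the common range of value and cost. For ranges $[0,\bar v]$ and $[0,\bar c]$ that differ, we obtain Theorem~\ref{th:two} with EIR in place of IIR (Proposition~\ref{p:ranges} in the Appendix).

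\section{Appendix}

\subsection{Proof of Theorem \ref{th:generic}}

We first show that null sets of types do not matter when transfers are bounded.

\begin{lemma}\label{l:ae}
Let $\cS\subset\cH^c$ be finite and let $|t|\le K$. Suppose that, under each $h\in\cS$, the mechanism $(q,t)$ satisfies each trader's BIC inequality for a.e.\ pair of type and report, and the IIR inequality for a.e.\ type. Then $(q,t)$ is a.e.\ equal to a member of $\cM(\cS)$.
\end{lemma}

\begin{proof}
Let $Z=\{(z_1,z_2)\in L^\infty(G)^2:0\le z_1\le1,\ |z_2|\le K\}$ with the weak$^*$ topology. It is compact and metrisable. Let $\Gamma\subset[0,1]\times Z$ be the support of the image of $F$ under the measurable map $v\mapsto(v,q_v,t_v)$. Then $(v,q_v,t_v)\in\Gamma$ for a.e.\ $v$. The projection of $\Gamma$ to $[0,1]$ is closed and has full measure, so it is all of $[0,1]$.

For $h\in\cS$, the payoff $U_h(v,z)=\ip{h(v,\cdot)}{vz_1-z_2}$ is continuous on $[0,1]\times Z$. A closed set of full measure contains the support. Hence $U_h(v,z)\ge\max\{0,U_h(v,z')\}$ for all $(v,z),(w,z')\in\Gamma$.

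For each $v$ with $(v,q_v,t_v)\notin\Gamma$, replace $(q_v,t_v)$ by some $z$ with $(v,z)\in\Gamma$. All the buyer's constraints now hold. The seller's interim payoffs are unchanged, because only a null set of values $v$ is affected. Repeat the operation for the seller, which leaves the buyer's interim payoffs unchanged for the same reason. Changes on these null sets preserve Lebesgue measurability of the functions and their sections.
\end{proof}

For an integer $K\ge1$, let $X_K=\{(q,t)\in L^\infty(F\otimes G)^2:0\le q\le1,\ |t|\le K\}$. Fix a metric for its compact weak$^*$ topology. The set $\mathcal R\subset X_K$ of posted price mechanisms is closed. Indeed, the price distributions form a weakly compact set, and $\mu_l\to\mu$ implies $(q^{\mu_l},t^{\mu_l})\to(q^\mu,t^\mu)$ at every $(v,c)$ whose coordinates are not atoms of $\mu$.

Let $O_{K,n}$ be the interior of the set of pairs $(h^1,h^2)$ for which every mechanism in $\cM(\{h^1,h^2\})$ with $|t|\le K$ is at distance less than $1/n$ from $\mathcal R$.

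\step1 Every decisive pair $(h^1,h^2)$ lies in $O_{K,n}$. Otherwise there are pairs $(h^1_l,h^2_l)\to(h^1,h^2)$ and mechanisms $(q_l,t_l)\in\cM(\{h^1_l,h^2_l\})$ with $|t_l|\le K$ at distance at least $1/n$ from $\mathcal R$. Along a subsequence they converge to some $(q,t)\in X_K\setminus\mathcal R$. For $i=1,2$ and every bounded measurable $\chi\ge0$,
\[
\iiint\chi(v,w)\,h^i_l(v,c)\big[vq_l(v,c)-t_l(v,c)-vq_l(w,c)+t_l(w,c)\big]\,dG(c)\,dF(v)\,dF(w)\ge0 .
\]
The densities converge uniformly, so this inequality passes to the limit. The seller's constraints and the IIR constraints pass to the limit in the same way. By Lemma~\ref{l:ae}, $(q,t)$ is a.e.\ equal to a member of $\cM(\{h^1,h^2\})$. This contradicts decisiveness.

\step2 Decisive pairs are dense in $\cH^c\times\cH^c$. Given $(h^1,h^2)$, let $h^{1,0}$ and $h^{2,0}$ be their approximations of the form $1+\Pi\tilde h$ on one sufficiently fine grid. Put $h^0=(h^{1,0}+h^{2,0})/2$ and $k^0=(h^{1,0}-h^{2,0})/2$. Construct $k$ as in \eqref{e:k}, with $\gamma$ so small that $h^{1,0}+k$ and $h^{2,0}-k$ lie in $\cH^c$ and are as close to $h^1$ and $h^2$ as we wish. These two priors are $h^0\pm(k^0+k)$.

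The function $k^0$ is Lipschitz, and in each variable it is affine on every interval of level $m_j$. So $k^0+k$ satisfies the equality in \eqref{e:probe}. The proof of Lemma~\ref{l:priors} bounds its increment across such an interval by
\[
2^{-m_j}\big(8(j-1)!+2+\operatorname{Lip}(k^0)\big),
\]
which is at most $10\theta_j/j$ for large $j$. The proof of Lemma~\ref{l:env} uses only \eqref{e:L} and \eqref{e:probe} for large $j$, and not the smallness of the perturbation. It therefore applies with $k^0+k$ in place of $k$. By Lemma~\ref{l:price}, the pair is decisive.

\step3 By Steps 1 and 2, each $O_{K,n}$ is open and dense. The space $\cH^c\times\cH^c$ is an open subset of a closed affine subspace of a Banach space. By Baire's theorem, $\bigcap_{K,n}O_{K,n}$ is a dense $G_\delta$ set. Since $\mathcal R$ is closed, every pair in it has the stated property. \qed

\subsection{Proof of Theorem \ref{th:opt}}

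Let $h_0$ be the density of $H_0$. If $h\in\cH^c$ is at distance less than $\lambda$ from $(1-\lambda)h_0+\lambda$, then $(h-(1-\lambda)h_0)/\lambda\in\cH^c$, and so $h\in\cP_\lambda$. Theorem~\ref{th:two} therefore gives a decisive pair $\cS\subset\cP_\lambda$.

By Lemma~\ref{l:worst}, the price $p$ guarantees at least $W_\lambda(p)$ on $\cP_\lambda$. So the max-min value is at least $\max_pW_\lambda(p)$.

For the reverse bound, let $H'_n=(1-\lambda)H_0+\lambda H_n$, which lies in $\cP_\lambda\cap\cH^c$. Every $(q,t)\in\cM$ is a.e.\ equal to some $(q^\mu,t^\mu)$, and $H'_n$ has a density. Hence
\[
\Gain(q,H'_n)=\int W(p,H'_n)\,d\mu(p)\le\max_pW_\lambda(p)+3/n .
\]
So the min-max value is at most $\max_pW_\lambda(p)$. The max-min value never exceeds the min-max value, which completes the proof. \qed

\subsection{Proof of Theorem \ref{th:minmax}}

For every mechanism in $\cM(\cS)$ there is a price distribution $\mu$ such that $\Gain(q,H)=\int W(p,H)\,d\mu(p)$ for all $H\in\cH^c$. Every $\mu$ arises in this way. This payoff is affine and continuous in $H\in\cP$. It is also affine and continuous in $\mu$, which ranges over a weakly compact convex set. By \citet{sion}, a separately affine and continuous payoff on a product of convex sets, with the maximiser's set compact, satisfies $\max\inf=\inf\max$. For fixed $H$, the maximum over $\mu$ is $\max_pW(p,H)$. \qed

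\subsection{Unequal ranges}

\begin{prop}\label{p:ranges}
Let $F$ and $G$ have a.e.\ positive densities on $[0,\bar v]$ and $[0,\bar c]$. Then Theorem~\ref{th:two} holds, with distances in each coordinate rescaled to $[0,1]$, if IIR is replaced by EIR in the definition of $\cM(\cS)$.
\end{prop}

\begin{proof}
Lemmas~\ref{l:priors} and~\ref{l:env} hold after rescaling each coordinate, with $\bar c$ as the highest cost in \eqref{e:envs}. EIR implies $q=t=0$ when $v<c$. Let $e=\min\{\bar v,\bar c\}$. The envelope formulas restrict to $[0,e]^2$, and their boundary terms are nonnegative by EIR. By Lemma~\ref{l:price}, the mechanism is a.e.\ a posted price mechanism on this square. This settles the case $\bar v\le\bar c$.

Let $\bar v>\bar c$. As in Step 1 of Lemma~\ref{l:price}, $q=M(v)-\tilde M(c)$ a.e.\ on $\{v>c\}$. The result on the square gives $M=\tilde M$ a.e.\ on $(0,e)$. Since $q\ge0$, we have $M(v)\ge M(w)$ for a.e.\ $w<v$ with $w<e$.

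For a.e.\ $v,w>e$, the envelope formula and \eqref{e:R} give $D(v,w)=\int_w^v(M(x)-M(w))\,dx$. Hence
\[
(v-w)\big(M(v)-M(w)\big)=D(v,w)+D(w,v)\ge0 .
\]
So $M$ is a.e.\ equal to a nondecreasing function on $(0,\bar v)$, and its total variation is at most one because $q\le1$. Since $t(0,c)=0$, the conclusion follows as in Step 3 of Lemma~\ref{l:price}.
\end{proof}

\end{document}
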